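\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,bm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}

\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}
\def\bx{\bm x}\def\by{\bm y}\def\bu{\bm u}\def\bv{\bm v}\def\ba{\bm a}
\def\bb{\bm b}\def\bg{\bm g}\def\bh{\bm h}\def\br{\bm r}\def\be{\bm e}
\def\bt{\bm t}\def\bff{\bm f}\def\bth{\bm\theta}\def\bo{\bm\omega}
\def\bA{\bm A}\def\bB{\bm B}\def\bC{\bm C}\def\bH{\bm H}\def\bM{\bm M}
\def\bP{\bm P}\def\bV{\bm V}\def\bI{\bm I}\def\bS{\bm\Sigma}
\def\hx{\widehat{\bm x}}\def\xs{\bm x^\star}\def\xd{\bm x^\dagger}
\def\cR{\mathcal R}\def\cF{\mathcal F}\def\cM{\mathcal M}
\def\cN{\mathcal N}\def\cB{\mathcal B}
\def\Om{\Omega_{\bm w}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
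\DeclareMathOperator{\dv}{div}

\begin{document}

\title{\bf\Large The Price of Correlated Variables in Sparse Estimation:\\
$s\log^2(p/s)$ Measurements Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many measurements are needed to estimate the coefficients of a sparse linear model whose Gaussian variables have arbitrary, unknown correlations. Figueiredo and Nowak showed that clusters of identical variables cost nothing: ordered weighted $\ell_1$ (OWL) regularization singles out one representative of the signal and estimates it from $O(s\log p)$ samples. We prove that general correlations do have a price, whichever representative is chosen. For signals with $\ell_1$ norm at most $\sqrt s$, the number of samples necessary and sufficient for an estimate that predicts well and whose coefficients concentrate in $\ell_1$ is of order $s\log^2(ep/s)$, even without noise. More generally, we find the minimax trade-off between prediction error and coefficient fluctuation up to absolute constants, at every noise level in the high-dimensional regime. It is attained by adding a strictly convex term of bounded slope to the OWL norm. This convex program retains the exact clustering property of OWL, and it controls the relative fluctuation of each coefficient by a bound that does not depend on the covariance. The lower bounds apply to all estimators.
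\end{abstract}

\section{Introduction}
\subsection{Setting, Problem Statement, and Preview of Results}
Consider the linear model
\begin{equation}\label{model}
\by=\bA\xs+\sigma\bg,\qquad \|\xs\|_1\le R,
\end{equation}
where the rows of $\bA\in\R^{n\times p}$ are i.i.d.\ $\cN(\bm 0,\bS)$, the vector $\bg\sim\cN(\bm 0,\bI_n)$ is independent of $\bA$, and $\sigma\ge0$. The numbers $R$ and $\sigma$ are known. The covariance $\bS=\bC^T\bC$ is unknown and possibly singular, and is only required to satisfy $\Sigma_{jj}\le1$. The choice $R=\sqrt s$ covers all $s$-sparse signals in the Euclidean unit ball. Throughout, $p\ge3$ and $n\ge\log p$. The {\it ordered weighted} $\ell_1$ (OWL) norm with weights $w_1\ge\dots\ge w_p\ge0$ is
\[
\Om(\bx)=\sum_{i=1}^p w_i\,|x|_{[i]},
\]
where $|x|_{[1]}\ge\dots\ge|x|_{[p]}$ are the sorted magnitudes of the entries of $\bx$.

About $s\log p$ samples suffice for prediction under any $\bS$, but accurate prediction says little about the coefficients. Figueiredo and Nowak \cite{FN14,FN16} obtained a guarantee for the coefficients when the variables form independent clusters of identical copies. Among the many equivalent signals, OWL selects the one that is constant on each cluster, and estimates it from $O(s\log p)$ samples. Thus exact colinearity is free. We ask whether this is still so for imperfect and arbitrarily structured correlations.

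For a general $\bS$ there is no obvious representative to aim for, so we let the estimator choose its own. Let $\hx$ and $\hx'$ be the outputs of an estimator on two independent data sets drawn from \eqref{model}. Define its {\it risk} and its {\it fluctuation} by
\[
\cR=\E\|\bC(\hx-\xs)\|_2^2,\qquad \cF=\E\|\hx-\hx'\|_1 .
\]
For every target $\xd=\xd(\bS,\xs)$ we have $\cF\le2\,\E\|\hx-\xd\|_1$. Conversely, a deterministic estimator satisfies $\E\|\hx-\E\hx\|_1\le\cF$. Small risk and small fluctuation therefore mean that $\hx$ estimates {\it some} vector that predicts nearly as well as $\xs$.

We use the $\ell_1$ norm because it is unchanged when a coefficient is shared among $m$ copies of a variable. The Euclidean norm shrinks by the factor $\sqrt m$, so that for large clusters it cannot distinguish the signal from zero.

Our object of study is
\[
\cM(\eta)=\inf\Bigl\{\,\sup_{\bS,\xs}\cR\ :\ \sup_{\bS,\xs}\cF\le\eta R\Bigr\},
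\]
the infimum being over all estimators. Randomized estimators are allowed and may use the same random seed in both runs. This only strengthens the lower bounds, since our own estimators are deterministic.

\begin{theorem}\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds. Let $0<\eta\le c_0$ and
\[
T_1=\frac{R\sigma}{\eta\sqrt n}\,\log\Bigl(1+\frac{p\,\sigma}{\eta R\sqrt n}\Bigr),\qquad
T_2=\frac{R^2\log^2(p/n)}{\eta^2\,n}.
\]
\begin{description}
\item[(i)] If $p\ge n/\eta$, then $\cM(\eta)\asymp\min\{R^2,\,T_1+T_2\}$ for every $\sigma\ge0$.
\item[(ii)] For any $p$, if $0<T_1\le c_0\sigma^2$, then $\cM(\eta)\asymp\min\{R^2,\,T_1\}$.
\end{description}
The upper bounds are attained by the convex program \eqref{est} below or by the zero vector.
\end{theorem}

When $p\ge\max\{n^2,n/\eta\}$, the rate in (i) is $\min\{R^2,\sigma\Lambda+\Lambda^2\}$ with $\Lambda=R\log p/(\eta\sqrt n)$. The familiar bound for prediction alone has the same form, with $\Lambda=R\sqrt{\log(p)/n}$. In terms of sample size, we obtain the following statement.

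\begin{corollary}\label{cor:main}
Let $R=\sqrt s$ with $1\le s\le p$, and let $0\le\sigma\le1$. There are absolute constants $K,c>0$ with the following properties. For all $\varepsilon,\eta\in(0,1]$, if
\[
n\ \ge\ K\,\frac{s\log^2(ep/s)}{\eta^2\varepsilon^4},
\]
then a convex program has $\cR\le\varepsilon^2$ and $\cF\le\eta\sqrt s$ for all $\bS$ and $\xs$. Conversely, any estimator with $\cR\le c$ and $\cF\le c\sqrt s$ for all $\bS$ and $\xs$ needs $n\ge c\,s\log^2(ep/s)$.
\end{corollary}

The upper bounds are proved in Subsection~\ref{sec:upmain} and the lower bounds in Subsection~\ref{sec:lowmain}. The second logarithm is caused by correlation, as the next example shows.

\begin{example}
Let $\bS=\bI$, $R=\sqrt s$, and $\sigma\le1$. Least squares over the $\ell_1$ ball gives an estimate $\bar\bx$ with any fixed Euclidean accuracy from $O(s\log p)$ samples. Soft thresholding at level $\varepsilon^2/R$ is a contraction, moves $\bar\bx$ by at most $\varepsilon$, and leaves at most $R^2/\varepsilon^2$ nonzero entries. The thresholded estimate thus has $\cF\le\sqrt2\,(R/\varepsilon)\,\E\|\bar\bx-\bar\bx'\|_2$. Hence $O(s\log p)$ samples suffice for fixed $\varepsilon$ and $\eta$. The same holds for independent clusters of identical variables, after merging the copies and sharing each coefficient equally.
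\end{example}

\subsection{Related Work}
The elastic net \cite{ZH05}, OSCAR \cite{BR08}, and the cluster-LASSO \cite{BRGZ13} were all introduced because the LASSO chooses erratically among correlated variables. The OWL norm \cite{ZF14}, also known as SLOPE \cite{SLOPE}, contains OSCAR as a special case. The analysis of Figueiredo and Nowak \cite{FN14,FN16} covers prediction for general Gaussian designs, and the coefficients for duplicated columns. Our lower bounds are consistent with their theorems and limit how far those can be extended. Bogdan {\it et al.} \cite{pattern} characterize recovery of the clustering pattern through an irrepresentability condition on the design.

The closest earlier result is due to Koltchinskii \cite{K09}. He compares the empirical and population solutions of entropy-penalized regression on the simplex, for an arbitrary bounded dictionary. The use of entropy, and that comparison, are his ideas. When the population solution is not assumed to be nearly sparse, his Theorem~1 gives $\ell_1$ error $\eta$ at excess risk $\varepsilon^2$ from about $\log^3(p)/(\eta^4\varepsilon^4)$ samples (here $R=1$). We obtain the optimal powers of $\log p$ and $\eta$ in the Gaussian model, the dependence on $R$ and $\sigma$, bounds for individual coefficients, and matching lower bounds.

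Other notions of stability lead to different questions. Xu {\it et al.} \cite{XCM12} and Chakraborty {\it et al.} \cite{CLB26} consider changes in a single observation, \cite{MB10,RFS26} concern feature selection, and Ahn {\it et al.} \cite{Ahn22} study the Euclidean deviation of optimization algorithms with inexact oracles. Replicable learning \cite{ILPS22} requires two runs with a shared seed to give identical outputs. Quadratic overheads are known there, in the log-cardinality of a hypothesis class \cite{Bun23} and in the dimension of a mean \cite{Hop24}. Our squared logarithm is a related phenomenon, but our sample size is linear in $s$ and requires no shared seed.

Our proofs use Maurey's sampling argument \cite{P81}, in the manner of Oliveira's transfer principle \cite{O16}, and differentiate a solution on a fixed active pattern, as in degrees-of-freedom calculations \cite{TT12}. Lemma~\ref{lem:tv} is a variant of an inequality of Derumigny and Schmidt-Hieber \cite{DS23}. The integration by parts in Lemma~\ref{lem:div} is that of the van Trees inequality \cite{GL95}.

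\subsection*{Notation}
The columns of $\bA$ are $\ba_j$, and the standard basis vectors are $\be_j$. For $\bu\in\R^n$, let $\|\bu\|_n=\|\bu\|_2/\sqrt n$. We write $\bA=\bB\bC$, where $\bB$ has i.i.d.\ $\cN(0,1)$ entries, and $\widehat\bS=\bA^T\bA/n$. The letters $c$ and $K$ denote positive absolute constants that may change between occurrences. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide such constants.

\section{Sufficient Conditions for Estimating the Coefficients}
\subsection{Introduction}
Under general correlations, the OWL norm alone need not single out a representative.

\begin{example}
Let $\ba_2=(w_2/w_1)\ba_1$, let the remaining columns vanish, and put $u=w_1/(w_1+w_2)$. Both $\be_1$ and $u(\be_1+\be_2)$ minimize $\Om(\bx)$ subject to $\bA\bx=\ba_1$. They are at $\ell_1$ distance one, for every $n$.
\end{example}

We therefore add a strictly convex term. Given a parameter $\mu>0$, set
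\[
\alpha=R/p,\qquad \lambda=\mu\log(1+\mu/\alpha),\qquad \ell(z)=\sign(z)\log(1+|z|/\alpha),
\]
and let $\psi$ be the even function with $\psi(0)=\psi'(0)=0$ and
\begin{equation}\label{psi}
\psi''(z)=\frac{\mu^2}{(|z|+\alpha)(|z|+\alpha+\mu)}.
\end{equation}
On each half-line, $\psi$ is a shifted and rescaled negative Bose--Einstein entropy, up to an affine term. Its slope increases to $\lambda$, so $0\le\psi(z)\le\lambda|z|$. For any weights with $2\lambda\ge w_1\ge\dots\ge w_p\ge\lambda$, define
\begin{equation}\label{est}
\hx=\arg\min_{\bx\in\R^p}\ \frac12\|\bA\bx-\by\|_n^2+\Om(\bx)+\sum_{j=1}^p\psi(x_j).
\end{equation}
The minimizer is unique. Since $\psi$ is smooth, proximal gradient methods for OWL apply to \eqref{est}.

\subsection{Main Results}
\begin{theorem}\label{thm:up}
There is an absolute constant $c_1>0$ such that, if $\mu\le R$ and
\[
\delta:=\frac{\sigma+\sqrt{\lambda R}}{\mu\sqrt n}\ \le\ c_1,
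\]
then the estimator \eqref{est} has the following properties, for every $\bS$ and $\xs$.
\begin{description}
\item[(i)] $\cR\lesssim\lambda R$ and $\E\|\hx\|_1\lesssim R$.
\item[(ii)] $\Var\ell(\widehat x_j)\lesssim\delta^2$ for every $j$.
\item[(iii)] $\cF\lesssim\delta R$.
\item[(iv)] If $\|\by\|_n\|\ba_i-\ba_j\|_n<\Delta:=\min_l(w_l-w_{l+1})$, then $\widehat x_i=\widehat x_j$.
\end{description}
\end{theorem}

Part (ii) says that each coefficient fluctuates by a fraction $O(\delta)$ of its own size, down to the floor $R/p$. No variance inflation factor appears, however colinear the design is. Part (iv) is the clustering property of \cite{FN14}.

The vector $\E\hx$ around which \eqref{est} concentrates depends on $n$. At the cost of replacing $\log(ep/s)$ by $\log p$, one can estimate a target that does not depend on $n$, and also allow an arbitrary bounded measurement error.

\begin{theorem}\label{thm:pop}
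Given $\varepsilon>0$, let $\mu=\varepsilon^2/(4R\log(1+p))$, let $w_1\le\mu\log(1+p)$, and put $J(\bx)=\Om(\bx)+\mu\sum_j\int_0^{x_j}\ell(z)\,dz$. Suppose that $\by=\bA\xs+\sigma\bg+\bm\nu$, where $\bm\nu$ is arbitrary subject to $\|\bm\nu\|_n\le\nu_0$. Let
\[
\xd=\arg\min_{\|\bx\|_1\le R}\tfrac12\|\bC(\bx-\xs)\|_2^2+J(\bx),\qquad
\widetilde\bx=\arg\min_{\|\bx\|_1\le R}\tfrac12\|\bA\bx-\by\|_n^2+J(\bx).
\]
Then $\|\bC(\xd-\xs)\|_2\le\varepsilon$ and
\[
\frac{\E\|\widetilde\bx-\xd\|_1}{R}\ \lesssim\ \frac{(\sigma+\varepsilon)R\log p}{\varepsilon^2\sqrt n}+\frac{\nu_0\sqrt{\log p}}{\varepsilon}.
\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:up}}
Put $d=R/\mu\ge1$, $L=\log(1+p/d)$, and $t=\min\{\lceil d\rceil,p\}$. Then $\lambda=\mu L$ and $\lambda R=\mu^2dL$. These definitions and the condition $\delta\le c_1$ give
\begin{equation}\label{sizes}
\log(ep)\le t\log(ep/t)\lesssim dL\le c_1^2n,\qquad dL\ge1,\qquad \sigma/\sqrt n\le c_1\mu .
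\end{equation}
If $t<p$, then also $t\ge d$ and $L\ge\log2$.

We write $X=O_*(a)$ if, for each fixed $m$, we have $(\E|X|^m)^{1/m}\le K_m a$ once $c_1$ is small enough. By H\"older's inequality, such bounds can be multiplied. Only finitely many orders $m$ are needed, so $c_1$ is absolute.

\subsubsection{Prediction Error}
Let $\kappa\ge1$ be the least number such that $\|\bC\bu\|_2^2\le\kappa\|\bA\bu\|_n^2$ for all $2t$-sparse $\bu$. Define also
\[
\beta=\max\{1,\max_j\|\ba_j\|_n^2\},\qquad
\zeta=\sup_{\|\bA\bu\|_n\le1}\Bigl\{\frac\sigma n\,\bg^T\bA\bu-\frac\lambda2\|\bu\|_1\Bigr\}.
\]

\begin{lemma}\label{lem:rand}
We have $\kappa=O_*(1)$, $\beta=O_*(1)$, and $\zeta=O_*(\sqrt{\lambda R})$. For every $\bu\in\R^p$ and every index set $S$ of size $t$,
\begin{equation}\label{transfer}
\|\bC\bu\|_2^2\le\kappa\bigl(\|\bA\bu\|_n^2+\beta\|\bu_{S^c}\|_1^2/d\bigr).
\end{equation}
\end{lemma}

\begin{proof}
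The chi-square tail bound and \eqref{sizes} give $\P(\beta>z)\le e^{-cnz}$ for $z\ge4$. For $2\le k\le n/2$ and $z\ge1$, the least singular value of an $n\times k$ standard Gaussian matrix is below $\sqrt n/(2ez)$ with probability at most $z^{-n/2}$ \cite[Proposition A.3]{HMT11}. Apply this to the restriction of $\bB$ to the span of each set of $\min\{2t,p\}$ columns of $\bC$. By \eqref{sizes} there are at most $e^n$ such sets, so $\P(\kappa>4e^2z^2)\le e^nz^{-n/2}$. This proves the claims about $\beta$ and $\kappa$.

Given $\bv\ne\bm 0$, let $\widetilde\bv$ be the average of $t$ independent vectors, each equal to $\|\bv\|_1\sign(v_j)\be_j$ with probability $|v_j|/\|\bv\|_1$. Then $\widetilde\bv$ is $t$-sparse and, averaging over this sampling only,
\[
\E\widetilde\bv=\bv,\qquad \E\|\bA(\widetilde\bv-\bv)\|_n^2\le\beta\|\bv\|_1^2/t.
\]
Take $\bv=\bu_{S^c}$, apply the definition of $\kappa$ to $\bu_S+\widetilde\bv$, and use Jensen's inequality. This gives \eqref{transfer}. When $\bu_{S^c}=\bm 0$, and in particular when $t=p$, no sampling is needed.

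Now fix $\bA$ with $\beta\le4$. Let $Z$ be the largest Euclidean norm of the projection of $\bg$ onto the span of $t$ columns of $\bA$. By a union bound, $Z\le K\sqrt{dL}$ with probability at least $1/2$. Sampling $\bv=\bu$ as above yields
\[
\frac\sigma n\,\bg^T\bA\bu\le\frac{\sigma Z}{\sqrt n}\Bigl(\|\bA\bu\|_n+\frac{2\|\bu\|_1}{\sqrt d}\Bigr),
\]
where the last term can be omitted if $t=p$. If $t<p$ and $Z\le K\sqrt{dL}$, the coefficient of $\|\bu\|_1$ is at most $2Kc_1\mu\sqrt L\le\lambda/2$. In either case, the conditional median of $\zeta$ is $\lesssim\sigma\sqrt{dL/n}\le\sqrt{\lambda R}$.

As a function of $\bg$, the variable $\zeta$ is Lipschitz with constant $\sigma/\sqrt n\le\sqrt{\lambda R}$, so Gaussian concentration bounds its conditional moments. On the event $\beta>4$, use $0\le\zeta\le\sigma\|\bg\|_n$. This event has probability at most $e^{-cn}$, so its contribution is $O_*(\sigma/\sqrt n)$.
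\end{proof}

Let $\bh=\hx-\xs$ and $\br=\by-\bA\hx$. The penalty in \eqref{est} lies between $\lambda\|\bx\|_1$ and $3\lambda\|\bx\|_1$. Comparing the objective at $\hx$ and at $\xs$ gives
\[
\tfrac12\|\bA\bh\|_n^2+\lambda\|\bh\|_1\le\tfrac\sigma n\bg^T\bA\bh+4\lambda R
\le\zeta\|\bA\bh\|_n+\tfrac\lambda2\|\bh\|_1+4\lambda R .
\]
Hence $\frac14\|\bA\bh\|_n^2+\frac\lambda2\|\bh\|_1\le\zeta^2+4\lambda R$. Combine this with \eqref{transfer}, noting that $R^2/d\lesssim\lambda R$ when $t<p$. We obtain
\begin{equation}\label{apriori}
\|\bh\|_1=O_*(R),\qquad \|\bC\bh\|_2=O_*(\sqrt{\lambda R}),\qquad \|\br\|_n=O_*(\sigma+\sqrt{\lambda R}),
\end{equation}
which proves (i).

\subsubsection{Sensitivity of a Single Coefficient}
The next lemma is the reason for the choice \eqref{psi}. Large coefficients will be controlled by $1/\sqrt{\psi''}$ and small ones by $1/\psi''$. In its own range, each of these quantities is of order $(|z|+\alpha)/\mu$.

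\begin{lemma}\label{lem:grad}
The map $(\bB,\bg)\mapsto\hx$ is locally Lipschitz. There is a random variable $W=O_*(\delta)$ such that, almost surely,
\[
\|\nabla\widehat x_j\|_2\le W\,(|\widehat x_j|+\alpha)\quad\mbox{for all }j,
\]
where the gradient is with respect to all entries of $(\bB,\bg)$.
\end{lemma}

\begin{proof}
Comparison with $\bx=\bm 0$ shows that $\hx$ is locally bounded. On bounded sets, the objective is strongly convex, and the gradient of its smooth part is Lipschitz in the data. This proves the first claim.

The {\it pattern} of a vector consists of its signs and of the ordering, with ties, of its magnitudes. There are finitely many patterns, so we may restrict attention to the data for which $\hx$ has a given one. Let $\bP$ be the orthogonal projector onto the span of the signed indicator vectors of its nonzero tie classes. The vectors with this pattern form a relatively open subset of the range of $\bP$, on which $\Om$ is linear. Consequently,
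\[
(\bI-\bP)\hx=\bm 0,\qquad \bP\bigl[\psi'(\hx)-\bA^T\br/n\bigr]=\mbox{constant}.
\]
A locally Lipschitz function has zero derivative almost everywhere on each of its level sets, so these identities can be differentiated.

Let $\bH$ be diagonal with $H_{ll}=\psi''(\widehat x_l)$, let $\bM=\widehat\bS+\bH$, and write $\|\bu\|_M^2=\bu^T\bM\bu$. Since $\br=\sigma\bg-\bB\bC\bh$, the derivative $\dot\bx$ of $\hx$ in a direction $(\dot\bB,\dot\bg)$ satisfies $\bP\dot\bx=\dot\bx$ and
\[
\bP\bM\dot\bx=\tfrac1n\bP\bigl[\bC^T\dot\bB^T\br+\bA^T(\sigma\dot\bg-\dot\bB\bC\bh)\bigr].
\]
Let $\bv$ be the unique vector in the range of $\bP$ with $\bP\bM\bv=\bP\be_j$. Then $\dot x_j=\bv^T\bM\dot\bx$, and therefore
\begin{equation}\label{gradv}
\|\nabla\widehat x_j\|_2\le\frac{\|\br\|_n\|\bC\bv\|_2+(\sigma+\|\bC\bh\|_2)\|\bA\bv\|_n}{\sqrt n}.
\end{equation}

Put $q_l=(|\widehat x_l|+\alpha)/\mu$ and $\gamma=1+\|\hx\|_1/R$, so that $1/H_{ll}=q_l(1+q_l)$ and $\sum_lq_l=\gamma d$. Let $S$ index the $t$ largest $q_l$. Every $l\notin S$ has $q_l\le\gamma$, so the Cauchy--Schwarz inequality gives $\|\bu_{S^c}\|_1^2\le2\gamma^2d\;\bu^T\bH\bu$. By \eqref{transfer},
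\begin{equation}\label{compare}
\|\bC\bu\|_2^2\le2\kappa\beta\gamma^2\|\bu\|_M^2\qquad\mbox{for all }\bu.
\end{equation}
Also $\|\bA\bu\|_n\le\|\bu\|_M$. There are two cases.
\begin{description}
\item[a)] Suppose that $q_j\ge1$. Then $\|\bv\|_M^2=v_j\le\|\bv\|_M/\sqrt{H_{jj}}$, so $\|\bv\|_M\le\sqrt2\,q_j$.
\item[b)] Suppose that $q_j<1$, and set $\bv_0=\bP\be_j/H_{jj}$. The vector $\bP\be_j$ has $\ell_1$ norm at most one and is supported on the tie class of $j$, where the diagonal of $\bH$ is constant. Thus $\bH\bv_0=\bP\be_j$ and $\|\bC\bv_0\|_2\le\|\bv_0\|_1\le2q_j$. It follows that $\bP\bM(\bv-\bv_0)=-\bP\widehat\bS\bv_0$. Taking the inner product with $\bv-\bv_0$ gives
\[
\|\bv-\bv_0\|_M\le\|\bA\bv_0\|_n\le2\sqrt\beta\,q_j .
\]
\end{description}
In both cases, \eqref{compare} yields $\|\bA\bv\|_n+\|\bC\bv\|_2\lesssim\sqrt\kappa\,\beta\gamma\,q_j$. By \eqref{gradv}, we can take
\[
W=K\sqrt\kappa\,\beta\gamma\;\frac{\sigma+\|\br\|_n+\|\bC\bh\|_2}{\mu\sqrt n},
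\]
which is $O_*(\delta)$ by Lemma~\ref{lem:rand} and \eqref{apriori}.
\end{proof}

\subsubsection{Fluctuation and Clustering}
Since $\ell'(z)=1/(|z|+\alpha)$, Lemma~\ref{lem:grad} and the Gaussian Poincar\'e inequality give $\Var\ell(\widehat x_j)\le\E W^2\lesssim\delta^2$, which is (ii).

For independent standard Gaussian vectors $G,G'$ and a locally Lipschitz $f$, the Maurey--Pisier inequality \cite{P86} states that $\E|f(G)-f(G')|\le\sqrt{\pi/2}\;\E\|\nabla f(G)\|_2$. Summing over the coefficients gives
\[
\cF\le\sqrt{\pi/2}\;\E\bigl[W(\|\hx\|_1+R)\bigr]\lesssim\delta R,
\]
which is (iii).

For (iv), suppose that $\widehat x_i>\widehat x_j$, and move a small amount $z>0$ from $\widehat x_i$ to $\widehat x_j$. By convexity, the sum of the $\psi$ terms does not increase. If the two coefficients do not have opposite signs, this is a transfer from a larger magnitude to a smaller one, which lowers $\Om$ by at least $\Delta z$ \cite[Lemma 2.1]{FN14}. If they have opposite signs, $\Om$ falls by at least $2w_pz\ge\Delta z$. The loss rises by at most $z\|\br\|_n\|\ba_i-\ba_j\|_n+O(z^2)$, and $\|\br\|_n\le\|\by\|_n$ by comparison with $\bx=\bm 0$. This contradicts optimality. \qed

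\subsection{Proof of Theorem \ref{thm:pop}}
We have $|\ell|\le\log(1+p)$ on $[-R,R]$. Thus $J(\xs)\le2\mu R\log(1+p)=\varepsilon^2/2$, which gives the first claim.

Put $\bu=\widetilde\bx-\xd$, $D_j=|\ell(\widetilde x_j)-\ell(x_j^\dagger)|$, $b_j=|x_j^\dagger|+\alpha$, and
\[
\bm\xi=(\widehat\bS-\bS)(\xs-\xd)+\sigma\bA^T\bg/n .
\]
The two optimality conditions, together with monotonicity of the subdifferential of their common nonsmooth part, give
\begin{equation}\label{mono}
\mu\sum_j|u_j|D_j\le\bm\xi^T\bu+\tfrac1n\bm\nu^T\bA\bu-\|\bA\bu\|_n^2\le\bm\xi^T\bu+\nu_0^2/4 .
\end{equation}
Integrating $\ell'$ shows that $D_j\ge\log(1+|u_j|/b_j)$, which has two consequences. First, by the Cauchy--Schwarz inequality,
\[
\sum_j|u_j|D_j\ge\sum_j\frac{u_j^2}{b_j+|u_j|}\ge\frac{\|\bu\|_1^2}{4R}.
\]
Second, $|u_j|(|\xi_j|-\mu D_j/2)\le b_j|\xi_j|(e^{2|\xi_j|/\mu}-1)$, because the left side is positive only if $D_j<2|\xi_j|/\mu$. Inserting both into \eqref{mono} gives
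\[
\frac{\mu\|\bu\|_1^2}{8R}\le\sum_jb_j|\xi_j|\bigl(e^{2|\xi_j|/\mu}-1\bigr)+\frac{\nu_0^2}4 .
\]

Each $\xi_j$ is an average of $n$ independent centered products of two Gaussian variables, with variances at most $1$ and $\sigma^2+\varepsilon^2$. By Bernstein's inequality, $\xi_j/\mu$ has sub-exponential norm $\lesssim\delta':=(\sigma+\varepsilon)/(\mu\sqrt n)$. If $\delta'\le c$, it follows that $\E|\xi_j|(e^{2|\xi_j|/\mu}-1)\lesssim\mu\delta'^2$. The $b_j$ are deterministic and sum to at most $2R$, so $\E\|\bu\|_1^2\lesssim R^2\delta'^2+R\nu_0^2/\mu$. If $\delta'>c$, the same bound holds because $\|\bu\|_1\le2R$. Substituting the value of $\mu$ finishes the proof. \qed

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{sec:upmain}
The zero estimator gives $\cM(\eta)\le R^2$. Write $\lambda(\mu)=\mu\log(1+p\mu/R)$. Whenever $\delta\le c\eta$, we have $\cM(\eta)\lesssim\lambda(\mu)R$: this is Theorem~\ref{thm:up} if $\mu\le R$, and otherwise $\lambda(\mu)R\ge R^2$. Note that $\lambda(\mu)/\mu^2$ is decreasing in $\mu$.

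For (i), let
\[
\mu_1=\frac{\sigma}{\eta\sqrt n},\qquad \mu_2=\frac{R\log(p/n)}{\eta^2n},\qquad \mu=K\max\{\mu_1,\mu_2\}.
\]
Since $1/\eta\le p/n$, we have $p\mu_2/R\le(p/n)^4$. Thus $\lambda(\mu)R\lesssim T_1+T_2$. Moreover,
\[
\frac{\sigma}{\mu\sqrt n}\le\frac\eta K,\qquad
\frac{\lambda(\mu)R}{\mu^2n}\le\frac{\eta^2\log(1+K(p/n)^4)}{K\log(p/n)}\le\eta^2\,\frac{4+\log(1+K)}K .
\]
Hence $\delta\le c\eta$ if $K$ is large.

For (ii), take $\mu=K\mu_1$. Then $\lambda(\mu)R\le K^2T_1$ and $\delta\le\eta(1/K+\sqrt{c_0})$, which suffices.

For the corollary, take $\mu=c\,\varepsilon^2/(\sqrt s\log(ep/s))$ in Theorem~\ref{thm:up}. Then $\lambda R\le c\,\varepsilon^2$ and $\delta\lesssim\sqrt s\log(ep/s)/(\varepsilon^2\sqrt n)$. \qed

\section{Necessary Conditions for Estimating the Coefficients}
\subsection{Introduction}
The two terms in Theorem~\ref{thm:main} have different causes. The term $T_1$ comes from measurement noise. It is present even when $\bS$ is known and consists of independent, tightly correlated clusters. The term $T_2$ comes from not knowing $\bS$, and persists when $\sigma=0$. Both proofs use the following observation.

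\begin{lemma}\label{lem:tv}
If the total variation distance between $P$ and $Q$ is at most $1/2$, then for every real random variable $X$ that is integrable under both,
\[
|\E_PX-\E_QX|\le2\,\E_P|X-\E_PX|+2\,\E_Q|X-\E_QX| .
\]
\end{lemma}
\begin{proof}
Integrate $|\E_PX-\E_QX|\le|X-\E_PX|+|X-\E_QX|$ against $\min\{P,Q\}$, which has mass at least $1/2$.
\end{proof}

\subsection{Main Results}
\begin{theorem}\label{thm:clusters}
Let $\sigma>0$ and $0<\eta\le10^{-5}$, and let $s\ge1$ and $1\le k\le n$ be integers.
\begin{description}
\item[(i)] If $p\ge s\,3^k$, there is a covariance with $s$ independent clusters of size at most $3^k$, and with correlations at least $0.99$ within each cluster, for which the following holds. Any estimator with $\cF\le\eta R$ for all signals supported on these clusters has, for one of those signals,
\[
\cR\ \gtrsim\ \min\Bigl\{\frac{R^2}s,\ \frac{\sigma^2sk^2}{\eta^2n}\Bigr\}.
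\]
\item[(ii)] If $p\ge s(k/\eta)^k$, the same holds with clusters of size at most $(k/\eta)^k$ and with only those signals that have exactly $s$ nonzero entries, all equal to $R/s$.
\end{description}
\end{theorem}

Take $R=\sqrt s$ and $\sigma=1$, and ask for small constant values of $\cR$ and $\eta$. Part (i) shows that clusters of size $m$ can require $n\gtrsim s\log^2m$. Independence of the cluster size therefore does not extend from perfect to strong correlation. Part (ii) gives $n\gtrsim s(\log m/\log\log m)^2$ for exactly $s$-sparse unit vectors.

\begin{theorem}\label{thm:noiseless}
There is an absolute constant $c_2>0$ such that, if $0<\eta\le c_2$ and $n\le c_2p$, then $\cM(\eta)\gtrsim\min\{R^2,T_2\}$ for every $\sigma\ge0$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:clusters}}
\subsubsection{A Divergence Inequality}
The mean of an accurate estimator of a $k$-dimensional parameter has divergence about $k$. We show that each unit of divergence forces a fixed amount of $\ell_1$ fluctuation, whatever dictionary is used to express the estimate. Let $\pi_r$ be the probability density on $\R^k$ proportional to $(r-\|\bth\|_2)_+^2$.

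\begin{lemma}\label{lem:div}
Let $\bV\in\R^{k\times m}$ have columns $\bv_j$ with $\|\bv_j\|_2\le1$, and let $0<(k+2)\tau\le r/2$. Draw $\bth\sim\pi_r$. Given $\bth$, let $\bff,\bff'\in\R^m$ be independent copies of a possibly randomized function of $\bm Y\sim\cN(\bth,\tau^2\bI_k)$. Then
\[
\E\|\bV\bff-\bth\|_2^2\le r^2/144\quad\Longrightarrow\quad\E\|\bff-\bff'\|_1\ge k\tau/40 .
\]
\end{lemma}

\begin{proof}
We may assume that $\E\|\bff-\bff'\|_1<\infty$. Then $\E_{\bth}\|\bff\|_1$ is finite for almost every $\bth$ in the open ball of radius $r$. By the usual properties of exponential families, it is finite on the whole open ball, and $\bar\bff(\bth)=\E_{\bth}\bff$ is smooth there. Let
\[
D_j(\bth)=\E_{\bth}|f_j-\bar f_j(\bth)|\le\E_{\bth}|f_j-f_j'|.
\]

Fix $j$. Let $\bu$ be a unit vector of which $\bv_j$ is a multiple, and put $\bth_\pm=\bth\pm\tau\bu$ and $Z=\bu^T(\bm Y-\bth)/\tau$. Differentiating the Gaussian density gives
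\[
\tau\,\bu^T\nabla\bar f_j(\bth)=\E_{\bth}\bigl[Z(f_j-\bar f_j(\bth))\bigr].
\]
Now $|Z|\le e^{Z-1/2}+e^{-Z-1/2}$, and these two terms are the likelihood ratios of $\bth_\pm$ to $\bth$. The corresponding total variation distances are below $1/2$. For $\|\bth\|_2<r':=r-\tau$, Lemma~\ref{lem:tv} therefore gives
\begin{equation}\label{dirder}
\tau|\bv_j^T\nabla\bar f_j(\bth)|\le\sum_\pm\E_{\bth_\pm}|f_j-\bar f_j(\bth)|\le4D_j(\bth)+3D_j(\bth_+)+3D_j(\bth_-).
\end{equation}
Every translate of $\pi_{r'}$ by a vector of length at most $\tau$ is bounded by $(r/r')^{k+2}\pi_r\le2\pi_r$. Integrating \eqref{dirder} against $\pi_{r'}$ and summing over $j$, we obtain
\begin{equation}\label{divup}
\tau\int\pi_{r'}\dv(\bV\bar\bff)\le20\,\E\|\bff-\bff'\|_1 .
\end{equation}

A radial integration gives
\[
\int\frac{\|\nabla\pi_{r'}\|_2^2}{\pi_{r'}}=\frac{2(k+1)(k+2)}{r'^2}\le\frac{18k^2}{r^2}.
\]
Integration by parts, the Cauchy--Schwarz inequality, and $\pi_{r'}\le2\pi_r$ now yield
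\[
\int\pi_{r'}\dv(\bV\bar\bff)=k-\int(\nabla\pi_{r'})^T(\bV\bar\bff-\bth)
\ge k-\Bigl(\frac{18k^2}{r^2}\cdot\frac{2r^2}{144}\Bigr)^{1/2}=\frac k2 .
\]
Together with \eqref{divup}, this proves the lemma.
\end{proof}

\subsubsection{The Clustered Design}
Set
\[
z=\frac Rs,\qquad r=\min\Bigl\{\frac z{40},\ \frac{k\sigma}{8000\,\eta\sqrt n}\Bigr\},\qquad
\rho=\frac{2r}z,\qquad \tau=\frac{2000\,\eta r}k .
\]
Then $\rho\le1/20$, $\tau\le\sigma/(4\sqrt n)$, and $\tau\le r/(50k)$.

For part (i), let the $\bv_j$ form a $1$-net of the unit sphere of $\R^k$ with at most $3^k$ points. Every unit vector has inner product at least $1/2$ with some $\bv_j$, so their convex hull contains the ball of radius $1/2$. For part (ii), let the vectors $2r\bv_j$ be the points of the lattice $(\tau/\sqrt k)\mathbb Z^k$ with norm at most $2r$. A volume comparison bounds their number by $(9r/\tau)^k\le(k/\eta)^k$.

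Cluster $G_i$, for $i=1,\dots,s$, consists of the columns
\[
\sqrt{1-\rho^2}\;\bb_i+\rho\,\bB_i\bv_j,
\]
where all $\bb_i\in\R^n$ and $\bB_i\in\R^{n\times k}$ have independent standard normal entries. Any remaining columns are independent standard normal vectors. The variances are at most one, and the correlations within a cluster are at least $1-2\rho^2\ge0.99$.

Draw $\bth_1,\dots,\bth_s$ independently from $\pi_r$. In (i), put $\widetilde\bth_i=\bth_i$. In (ii), obtain $\widetilde\bth_i$ by unbiased random rounding of each coordinate to an adjacent lattice value. In both cases,
\begin{equation}\label{round}
\E[\widetilde\bth_i\mid\bth_i]=\bth_i,\qquad \|\widetilde\bth_i-\bth_i\|_2\le\tau,\qquad
\E\bigl[\|\widetilde\bth_i-\bth_i\|_2^2\mid\bth_i\bigr]\le\tau^2/4 .
\end{equation}
Choose $\xs_{G_i}$ to be $z$ times a probability vector, such that $\rho\bV\xs_{G_i}=\widetilde\bth_i$. In (ii), a single nonzero entry suffices. Then $\|\xs\|_1=R$ and
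\[
\by=\sum_i\bigl(z\sqrt{1-\rho^2}\,\bb_i+\bB_i\widetilde\bth_i\bigr)+\sigma\bg,\qquad
\|\bC(\hx-\xs)\|_2^2\ge\sum_i\|\rho\bV\hx_{G_i}-\widetilde\bth_i\|_2^2 .
\]

Suppose that $\cR\le sr^2/5000$ and $\cF\le\eta R$ for all these signals. We derive a contradiction, which proves the theorem.

By Markov's inequality, we can fix a cluster $i$, the parameters of the other clusters, and the seed, so that $\bff=\rho\,\hx_{G_i}$ satisfies
\[
\E\|\bV\bff-\widetilde\bth_i\|_2^2\le3r^2/5000,\qquad \E\|\bff-\bff'\|_1\le3\rho\eta z=6\eta r .
\]
Since $\E\|\bB_i\|_{\rm op}\le\sqrt n+\sqrt k$, the event $\|\bB_i\|_{\rm op}\le4\sqrt n$ has probability at least $1/2$. Condition each data set on this event. The two bounds become $6r^2/5000$ and $24\eta r$.

Given $\bB_i$, the vector $\bB_i\widetilde\bth_i+\sigma\bg$ has the law of $\bB_i\bm Y$ plus independent $\cN(\bm 0,\sigma^2\bI-\tau^2\bB_i\bB_i^T)$ noise, where $\bm Y\sim\cN(\widetilde\bth_i,\tau^2\bI)$. The noise covariance is positive semidefinite on the conditioning event. Thus $\bff$ is a randomized function of $\bm Y$, through a rule that does not depend on $\widetilde\bth_i$.

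Finally, apply the same rule to observations centered at $\bth_i$. By \eqref{round} and Jensen's inequality for the logarithm, the joint density of two such observations is at most $e^{1/4}<2$ times the mixture of the densities centered at $\widetilde\bth_i$. For these observations, therefore,
\[
\E\|\bV\bff-\bth_i\|_2^2\le2\Bigl(\frac{12r^2}{5000}+2\tau^2\Bigr)<\frac{r^2}{144},\qquad
\E\|\bff-\bff'\|_1\le48\eta r<\frac{k\tau}{40}.
\]
This contradicts Lemma~\ref{lem:div}. \qed

\subsection{Proof of Theorem \ref{thm:noiseless}}
We use a one-factor design in which large loadings are exponentially rare. Accurate prediction forces the coefficients to depend steeply on the loadings, which the data determine only to within $1/\sqrt n$. A separate block of $2n$ variables prevents the noiseless equations from revealing more.

\subsubsection{The Prior}
Set
\[
\gamma=8000\,\eta,\qquad N=\Bigl\lfloor\frac{\log(p/n)}{2\gamma}\Bigr\rfloor,\qquad
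\tau=\min\Bigl\{\frac1{4\sqrt n},\frac1{2N}\Bigr\}.
\]
For small $c_2$, we have $\gamma\le1$, $N\ge1$, and $p_1:=p-2n\ge p/2$. Draw $t_1,\dots,t_{p_1}$ independently from $\{-2N,\dots,2N\}$, with $\P(t_j=l)$ proportional to $e^{-\gamma|l|}$.

Let $\bA=[\bA_1\ \bA_2]$, where $\bA_1$ has columns $(\tau t_j\bb+\bm z_j)/\sqrt2$, and where $\bb$, the $\bm z_j$, and $\bA_2\in\R^{n\times2n}$ have independent standard normal entries. Given $\bt$, this is an admissible Gaussian design. The signal is $\xs=(\bu(\bt),\bo)$, with
\[
\bu(\bt)=\frac R2\,\frac{\bm F}{\max\{\|\bm F\|_1,\,64n\}},\qquad F_j=\sign(t_j)\,\mathbf 1\{|t_j|\ge N\}.
\]
The vector $\bo$ is drawn from $Q=\cN(\bm 0,(R/(16n))^2\bI_{2n})$, conditioned on the ball $\cB=\{\|\bo\|_2^2\le R^2/(8n)\}$. Thus $\|\xs\|_1\le R$, and Markov's inequality gives $Q(\cB)\ge15/16$.

Comparing geometric sums shows that $\P(|t_j|\ge N)\ge e^{-\gamma N}/2\ge\sqrt{n/p}\,/2$. Hence $\E\|\bm F\|_1\ge\sqrt{np}/4\ge128n$ for small $c_2$. By Chebyshev's inequality, $\|\bm F\|_1\ge64n$ with probability at least $1/2$, so
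\begin{equation}\label{signal}
\E\,\bt^T\bu(\bt)\ge NR/4 .
\end{equation}

Take any estimator with $\sup\cF\le\eta R$. Fix its seed so that the prior averages of $\cF$ and $\cR$ are at most $3\eta R$ and $3\sup\cR$. Define
\[
\bar x_j(\bt)=\E[\widehat x_j\mid\bt],\qquad D_j(\bt)=\E\bigl[\,|\widehat x_j-\bar x_j(\bt)|\ \big|\ \bt\bigr].
\]
These expectations average over $\bo$ as well as over the data. The next lemma shows, in particular, that they are finite.

\subsubsection{Two Lemmas}
\begin{lemma}\label{lem:mask}
$\sum_j\E D_j(\bt)\le30\,\eta R$.
\end{lemma}
\begin{proof}
Fix $\bt$. Let $\bm X(\bo)=\E[\hx\mid\bt,\bo]$ for $\bo\in\cB$, and let $\cF(\bt)$ be the prior average of the fluctuation given $\bt$. Then $\E\|\hx-\bm X(\bo)\|_1\le\cF(\bt)$. It remains to control the dependence of $\bm X$ on $\bo$.

Draw $\bo,\bo'$ independently from the unconditioned law $Q$. Let $\bP$ project onto the row space of $\bA_2$, and set
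\[
\bo_1=\bP\bo+(\bI-\bP)\bo',\qquad \bo_2=(\bI-\bP)\bo+\bP\bo' .
\]
The vector $\bo_1$ has law $Q$ and is independent of $(\bA,\bg)$. It produces exactly the same data as $\bo$, since $\bA_2\bo_1=\bA_2\bo$. The triangle inequality through $\hx$ gives
\[
\E\bigl[\|\bm X(\bo)-\bm X(\bo_1)\|_1;\ \bo,\bo_1\in\cB\bigr]\le2Q(\cB)\cF(\bt).
\]

The projectors $\bP$ and $\bI-\bP$ have the same law, so the four pairs $(\bo,\bo_i)$ and $(\bo',\bo_i)$, $i=1,2$, have the same law. Moreover,
\[
\|\bo_1\|_2^2+\|\bo_2\|_2^2=\|\bo\|_2^2+\|\bo'\|_2^2 .
\]
Hence, whenever $\bo,\bo'\in\cB$, at least one $\bo_i$ lies in $\cB$. Passing through that point, we get
\[
\E\bigl[\|\bm X(\bo)-\bm X(\bo')\|_1\ \big|\ \bo,\bo'\in\cB\bigr]\le8\cF(\bt)/Q(\cB)\le9\cF(\bt).
\]
Thus $\sum_jD_j(\bt)\le10\cF(\bt)$, and we average over $\bt$.
\end{proof}

\begin{lemma}\label{lem:adjacent}
If $\bt'=\bt+\be_j$, the laws of $(\bA,\by)$ given $\bt$ and given $\bt'$ are at total variation distance at most $1/2$.
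\end{lemma}
\begin{proof}
Removing the conditioning on $\cB$ changes each law by at most $1/16$. Revealing $\bb$ can only increase their distance. The Kullback--Leibler divergence between the two laws of $(\bb,\bA)$ is $n\tau^2/2\le1/32$.

Given $(\bb,\bA)$, the response is now Gaussian, with mean $\bA_1\bu(\bt)$ and covariance $(R/(16n))^2\bA_2\bA_2^T+\sigma^2\bI$. We have $\|\bu(\bt)-\bu(\bt')\|_1\le R/(64n)$ and $\E(\bA_2\bA_2^T)^{-1}=\bI/(n-1)$. The expected conditional divergence is therefore at most
\[
\frac12\Bigl(\frac{16n}R\Bigr)^2\frac n{n-1}\Bigl(\frac R{64n}\Bigr)^2\le\frac1{16}.
\]
By Pinsker's inequality, the total variation distance is at most $\sqrt{3/64}+1/8<1/2$.
\end{proof}

\subsubsection{Completion of the Proof}
Fix $j\le p_1$ and all coordinates of $\bt$ except $t_j$, and regard $\bar x_j$ and $D_j$ as functions of $t_j$. Lemmas~\ref{lem:tv} and \ref{lem:adjacent} give
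\[
|\bar x_j(l)-\bar x_j(0)|\le4\sum_{i=0}^lD_j(i)\qquad(l>0),
\]
and likewise for $l<0$. The geometric weights satisfy $\P(t_j\ge i)\le(2/\gamma)\P(t_j=i)$ for $i\ge0$. Summing over both signs of $l$, we obtain
\[
\E|\bar x_j(t_j)-\bar x_j(0)|\le\frac{16}\gamma\,\E D_j .
\]
The variable $t_j$ has mean zero and is independent of the other coordinates, so $\E[t_j\bar x_j(0)]=0$. Using $|t_j|\le2N$ and Lemma~\ref{lem:mask},
\[
\E\sum_{j\le p_1}t_j\widehat x_j\le2N\cdot\frac{16}\gamma\cdot30\eta R\le\frac{NR}8 .
\]
By \eqref{signal}, the sum $\sum_{j\le p_1}t_j(x_j^\star-\widehat x_j)$ has mean at least $NR/8$. The common factor $\bb$ alone contributes $\tau^2/2$ times the square of this sum to the prediction error. Therefore
\[
3\sup\cR\ge\frac{\tau^2N^2R^2}{128}\gtrsim R^2\min\Bigl\{1,\frac{\log^2(p/n)}{\eta^2n}\Bigr\},
\]
as claimed. \qed

\subsection{Proof of the Lower Bounds in Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{sec:lowmain}
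Theorem~\ref{thm:noiseless} supplies the term $T_2$. For $T_1$, we may assume that $\sigma>0$. Put $\mu_1=\sigma/(\eta\sqrt n)$ and $d=R/\mu_1$, so that
\[
\min\{R^2,T_1\}=\mu_1^2\min\{d^2,\ d\log(1+p/d)\}.
\]
Theorem~\ref{thm:clusters}(i) gives $\cM(\eta)\gtrsim\mu_1^2\min\{d^2/s,\,sk^2\}$ whenever $s3^k\le p$; the condition $k\le n$ then follows from $n\ge\log p$. Choose $s$ and $k$ as follows.
\begin{description}
\item[a)] If $d<1$, take $s=k=1$. The minimum is $d^2$.
\item[b)] If $1\le d<p/3$, take $k=\lfloor\log_3(p/d)\rfloor$ and $s=\max\{1,\lfloor d/k\rfloor\}$. The minimum is $\gtrsim\min\{d^2,dk\}$, and $k\asymp\log(1+p/d)$.
\item[c)] If $d\ge p/3$, take $k=1$ and $s=\lfloor p/3\rfloor$. The minimum is $s\gtrsim p\ge d\log(1+p/d)$.
\end{description}
In each case $\cM(\eta)\gtrsim\min\{R^2,T_1\}$, which completes the proof of Theorem~\ref{thm:main}.

For the corollary, the case $n>c_2p$ is immediate, since $p\gtrsim s\log^2(ep/s)$. Otherwise, apply Theorem~\ref{thm:noiseless} with $\eta=c_2$. If the constant in the corollary is small enough, we must have $n\ge s\log^2(p/n)\ge s$. It follows that
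\[
\log(ep/s)=1+\log(p/n)+\log(n/s)\le3\sqrt{n/s},
\]
which is the required bound. \qed

\section{Conclusion}
We have determined the minimax cost of estimating regression coefficients under arbitrary Gaussian correlations. Exact duplication of variables is free, whereas general correlation raises the sample size to $s\log^2(ep/s)$, with or without noise. No choice of estimator or of representative avoids this cost, and the OWL norm with a strictly convex correction attains it.

Two cases remain open. For exactly sparse signals at constant noise level and accuracy, our upper and lower bounds differ by a factor of order $(\log\log(p/s))^2$. Also, Theorem~\ref{thm:main} does not give the full rate at very low noise when $p$ lies between $c_0\eta^2n$ and $n/\eta$, although Corollary~\ref{cor:main} holds there as well.

\end{document}
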